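# SIMULATING RATIOS OF NORMALIZING CONSTANTS WHEN THE DENSITIES ARE FULLY SPECIFIED: AN ALL-OR-NOTHING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ independent draws, divided between two densities $p_i=q_i/c_i$, are used to estimate $c_1/c_2$. The optimal bridge estimator has the smallest asymptotic variance among estimators that see only the values of $q_1/q_2$ at the draws. The analyst, however, has formulas for $q_1$ and $q_2$. We ask whether a method of polynomial computing cost can use them to do better in the worst case. For pairs of Ising models with moderate overlap, the answer is all or nothing. A polynomial-size circuit family that improves on the bridge variance by a fixed factor, for all such pairs and all large $n$, exists if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$, and in that case no draws are needed at all. The proof shows that a finite problem with an unknown baseline measure can be disguised as a fully specified one, on which every polynomial-size estimator is matched by an estimator that does not know the measure. This also gives sharp local minimax bounds for several densities and for adaptive allocation. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the bounds hold along a subsequence, in a dimension that grows polynomially with $n$. Under the decision linear assumption of cryptography, they hold for any polynomial number of draws. Throughout, the estimator receives the draws but not the program that produced them.

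*Key words and phrases:* Baseline measure, Bayes factor, bridge sampling, computational complexity, free-energy difference, Ising model, local minimax bound, reverse logistic regression, zero knowledge.

## 1. Motivation and Applications

Simulating a normalizing constant is an unusual statistical problem, because nothing in it is unknown. Let $p_i(w)=q_i(w)/c_i$, $i=1,2$, where $q_1$ and $q_2$ are given by formulas, and let $r=c_1/c_2$. From $n_i$ independent draws from each $p_i$, the optimal bridge estimator of Bennett (1976) and Meng and Wong (1996) estimates $\log r$ with asymptotic variance

$$V=\Big[\int\frac{n_1p_1\,n_2p_2}{n_1p_1+n_2p_2}\,dw\Big]^{-1}-\frac1{n_1}-\frac1{n_2}.\tag{1.1}$$

Meng and Wong proved that (1.1) is the minimum over all estimators based on the identity $r=E_2(q_1\alpha)/E_1(q_2\alpha)$. They asked whether the estimator of Geyer (1994) is similarly optimal for more than two densities, and Tan (2004) showed that it is, within an extended class of bridge estimators. Kong, McCullagh, Meng, Nicolae and Tan (2003) explained both estimators as maximum likelihood in a model where the dominating measure, or *baseline*, is the unknown parameter.

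That model is a deliberate pretence, since the baseline is usually Lebesgue or counting measure. Its optimality statements do not cover a method that evaluates $q_i$ away from the draws, differentiates it, fits a transformation to it, or inspects its formula. Such methods can be far more accurate than (1.1) on particular problems. The question for a user is whether some method of this kind is better in general.

As one application, consider a linear regression $Y=Zw+\text{noise}$ with binary coefficients, normal errors of variance $1/(2M)$, and independent priors with log odds $h_i$. The unnormalized posterior is

$$Q_i(w)=\exp\{h_i^\top w-M\|Y-Zw\|^2\},\qquad w\in\{0,1\}^d.\tag{1.2}$$

Up to a known factor, the ratio of two normalizing constants is the Bayes factor between two priors. In physics, (1.2) is an Ising model, and the log ratio is the free-energy difference between two external fields. In both cases the whole problem is described by a short list of coefficients.

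This paper shows that, for the models (1.2), the pretence of Kong et al. correctly describes the worst case for an analyst with polynomial computing resources, under standard complexity assumptions. Section 2 states the reduction, and Section 3 proves it assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Section 4 deduces that (1.1) and its multi-density version are local minimax bounds, with the exact constant. Section 5 shows that the assumption is also necessary. Section 6 gives an illustration and treats negligible overlap. Section 7 uses a cryptographic assumption to allow many more draws than dimensions, and Section 8 allows adaptive allocation. Related work and limitations are discussed in Section 9.

## 2. Two Descriptions of a Simulation Problem

The first description is that of Kong et al. on a finite set. A *table* is an array $t_i(x)=\exp\{h_i(x)\}$, with densities $i=1,\ldots,m$ and *labels* $x=1,\ldots,L$. Given an integer $A\ge2$, a baseline is a vector $\mu\in[1,A]^L$. It determines

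$$c_i(\mu)=\sum_x t_i(x)\mu(x),\qquad p_i^\mu(x)=t_i(x)\mu(x)/c_i(\mu).\tag{2.1}$$

A *baseline-free estimator* is any randomized procedure that knows the table and observes labels drawn from the $p_i^\mu$, but does not know $\mu$. Its computing resources are unrestricted.

In the second description everything is known. An *explicit problem* is a list $Q=(Q_1,\ldots,Q_m)$ of the form (1.2), with common $M$, $Y$ and $Z$. Write $C_i=\sum_wQ_i(w)$, $P_i=Q_i/C_i$ and $r=C_1/C_2$. The problem has size at most $s$ if $m$ and the dimensions of $Z$ are at most $s$, and all coefficients are binary fractions with at most $s$ digits and absolute value at most $s$.

An estimator $T$ of $\log r$ receives all the coefficients. It may then request up to $n$ independent draws, one at a time, naming a density each time. We call $T$ *feasible* if it is implemented by randomized Boolean circuits of size polynomial in $s$ and $n$. Every randomized polynomial-time algorithm is feasible. In particular, $T$ may run Markov chains of its own, anneal, or train a transformation.

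Limits are taken along an index $\lambda\to\infty$. The table may vary with $\lambda$. We require that $L$, $m$, $A$ and $n$ be bounded by polynomials in $\lambda$, and that the $h_i(x)$ be binary fractions of polynomially bounded length and magnitude. A sequence is *negligible* if it is $o(\lambda^{-c})$ for every $c$. We use one of two assumptions.

**(H1)** $\mathrm{NP}\not\subseteq\mathrm{P/poly}$; that is, Boolean satisfiability cannot be decided by circuits of polynomial size.

**(H2)** The decision linear assumption, stated in Section 7, holds against circuits of polynomial size.

If (H1) fails, the polynomial hierarchy collapses (Karp and Lipton (1980)). Assumption (H2) is stronger, and is standard in pairing-based cryptography.

**Theorem 1.** *Assume (H1). There is an infinite set $\Lambda$ such that the following holds for every sequence of tables, as $\lambda\to\infty$ in $\Lambda$. To each baseline $\mu$ one can attach a random explicit problem $Q$ of size polynomial in $\lambda$, called a disguise of $\mu$, with two properties.*

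*(i) There are distributions $k(\cdot|x)$ on $\{0,1\}^d$ with disjoint supports, not depending on $i$, such that $Q_i(w)=t_i(x)$ whenever $k(w|x)>0$. With $\varepsilon=2/(\lambda n^2)$, for all $i$ and $j$,*

$$\Big\|P_i-\sum_xp_i^\mu(x)k(\cdot|x)\Big\|_{TV}\le\varepsilon,\qquad\Big|\log\frac{C_i}{C_j}-\log\frac{c_i(\mu)}{c_j(\mu)}\Big|\le\varepsilon.\tag{2.2}$$

*(ii) For every feasible estimator $T$ there is a baseline-free estimator $T^*$, obeying the same restrictions on its requests, such that*

$$\delta_\lambda=\sup_\mu\sup_\tau\big|\Pr(T\le\tau)-\Pr\nolimits_\mu(T^*\le\tau)\big|\to0.\tag{2.3}$$

*The first probability is over the disguise of $\mu$, the draws from it, and the randomness of $T$.*

*Under (H2), $\Lambda$ can be taken to contain all large integers, the disguise does not depend on $n$, and $\delta_\lambda$ is negligible.*

By (i), a baseline-free estimator can be run on the disguise with essentially no change in its distribution. By (ii), a feasible estimator can do nothing more. From now on, all limits are along $\Lambda$.

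## 3. A Simple Disguise

The idea is to represent the mass $\mu(x)$ as a number of *certificates* for $x$. Certificates will be easy to check and hard to count, even for someone who has seen many of them. Fix a large integer $N$ and put $\nu(x)=\lceil N\mu(x)\rceil$.

**Lemma 1.** *Suppose that a Boolean circuit accepts only pairs $(x,\omega)$ in which $x$ is a label, and that for each $x$ it accepts exactly $\kappa\nu(x)$ certificates $\omega$, where $\kappa\ge1$ does not depend on $x$. From the circuit, the table and $N$ one can compute in polynomial time an explicit problem satisfying Theorem 1(i) with $\varepsilon=2/N$. A draw from $k(\cdot|x)$ is computed in polynomial time from $x$ and a uniformly chosen certificate for $x$.*

**Proof.** Code $x$ as a unit vector in $\{0,1\}^L$, and build the circuit from NAND gates. For a gate with inputs $a_1,a_2$ and output $a_3$, introduce a further bit $a_4$ and impose

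$$a_1+a_2+2a_3-a_4=2.$$

For given $a_1,a_2$ this has exactly one binary solution, and in it $a_3$ is the correct output. Require also that the final output equal 1. Collect all the bits in $w$, with $x$ first, and write the equations as $Zw=Y$. The solutions correspond one-to-one to accepted pairs. Constants built into the circuit affect only $Y$.

Pad $h_i$ with zeros. Let the integer $B$ bound all $|h_i(x)|$, and set $M=d+2LB+\lceil\log N\rceil$. The solutions contribute $\kappa\sum_xt_i(x)\nu(x)\ge e^{-B}$ to $C_i$. The other strings contribute at most $2^de^{LB-M}\le e^{-B}/N$. Since $1\le\nu(x)/\{N\mu(x)\}\le1+1/N$, we get

$$1\le\frac{C_i}{\kappa Nc_i(\mu)}\le(1+1/N)^2.$$

Discarding the non-solutions moves the law of $w$ by at most $1/N$ in total variation, and so does replacing $\nu$ by $N\mu$. This gives (2.2). ∎

Call a draw *ideal* if it is made by drawing $x$ from $p_i^\mu$ and then $w$ from $k(\cdot|x)$. Replacing all draws by ideal ones changes any probability by at most $n\varepsilon$. It is therefore enough to prove (2.3) for ideal draws.

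We also need formulas whose satisfiability cannot be recognized. Code Boolean formulas and their assignments as strings of length $\lambda$, with unused positions of an assignment required to be zero. The next lemma is proved in the Appendix.

**Lemma 2.** *Under (H1) there are an infinite set $\Lambda$ and, for $\lambda\in\Lambda$, distributions $F_1$ on formulas with exactly one satisfying assignment and $F_0$ on unsatisfiable formulas, with the following property. For every family of polynomial-size circuits, the acceptance probabilities under $F_1$ and $F_0$ differ negligibly along $\Lambda$.*

**Proof of Theorem 1 under (H1).** Take $N=\lambda n^2$. Give each label $x$ a row of $AN$ slots, and declare a uniformly random set of $\nu(x)$ of them *active*, independently across rows. Fill the active slots with independent formulas from $F_1$, and the others with independent formulas from $F_0$. A certificate for $x$ is a slot in row $x$ together with an assignment satisfying its formula. There are exactly $\nu(x)$ certificates, and a polynomial-size circuit containing the formulas as constants checks them. Lemma 1 gives the disguise and property (i).

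Define $T^*$ as follows. It fills *every* slot from $F_1$, builds the corresponding explicit problem, and runs $T$ on it. When $T$ requests a draw from density $i$, $T^*$ obtains a label $x$ from $p_i^\mu$. It chooses a slot uniformly in row $x$, solves its formula, and passes the resulting $w$ to $T$. None of this uses $\mu$.

We compare both procedures with an intermediate experiment. In it, every slot is filled from $F_1$, but active sets are still chosen, and the draws use only active slots.

First pass from the disguise to the intermediate experiment one slot at a time. At a given step, condition on the active sets, on all other formulas, and on the random bits of $T$. Condition also on a list of $n$ labels and active slots for each density, from which requests will be answered in order. If the slot being changed is active, nothing changes. If it is inactive, no draw uses it, so its solution is never needed. The indicator of $\{T\le\tau\}$ is then computed from the formula in that slot by a polynomial-size circuit, which has the conditioning information and the needed solutions built in. By Lemma 2, the step changes $\Pr(T\le\tau)$ negligibly. This is uniform in $\mu$, $\tau$ and the step, because the circuit may be chosen for the worst case at each $\lambda$. There are $LAN$ steps, so the total change is negligible.

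Now compare the intermediate experiment with $T^*$. The formulas have the same law in both, and they are independent of the active sets. Given the history, the next label also has the same law in both. In the intermediate experiment, the active set of that row is conditionally uniform among the sets of size $\nu(x)$ that contain the slots already used. Hence, in either experiment, the next slot repeats an earlier one with probability at most $n/N$, and is otherwise uniform on the unused slots of its row. The experiments can therefore be coupled to agree with probability at least $1-n^2/N=1-1/\lambda$. This proves (2.3). ∎

The proof under (H2) is in Section 7.

## 4. Asymptotically Optimal Choice of Estimator

Fix sample sizes $n_1,\ldots,n_m\ge1$ with sum $n$. For densities $p_1,\ldots,p_m$ on a finite set, put

$$\bar p=\sum_in_ip_i,\qquad\gamma_i=\frac{n_ip_i}{\bar p},\qquad W_{ij}=\sum_x\bar p(x)\gamma_i(x)\gamma_j(x).$$

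Regard the $W_{ij}$ as conductances of an electrical network. Let $R$ be the effective resistance between 1 and 2, and $R_{\max}$ the largest effective resistance between two nodes. The asymptotic variance of Geyer's estimator of $\log(c_1/c_2)$, also known as MBAR (Shirts and Chodera (2008)), is

$$V=R-\frac1{n_1}-\frac1{n_2};\tag{4.1}$$

this form is from Micaletto (2026). For $m=2$, the estimator is the optimal bridge and (4.1) is (1.1). Let $\phi_i$ be the potentials of a unit current from 1 to 2, with $\phi_2=0$, and put $f=\sum_i\phi_i\gamma_i$.

**Lemma 3.** *(i) We have $0\le f\le R$ and $E_1f-E_2f=\sum_in_i\mathrm{Var}_if=V$. For every function $g$,*

$$E_1g-E_2g=\sum_in_i\mathrm{Cov}_i(f,g).\tag{4.2}$$

*(ii) If each density changes pointwise by a factor in $[e^{-\eta},e^\eta]$, so does each effective resistance. If each density moves by at most $\varepsilon$ in total variation, $1/R$ changes by at most $n\varepsilon$.*

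Now take $A=4$, and let the $p_i$ be the densities of a table at the baseline $\mu\equiv2$. Fix $K>0$. Given $f$ and $V$, consider the neighbouring baselines

$$\mu_u=2e^{uf},\qquad|u|\le K/\sqrt V.\tag{4.3}$$

Let $\mathcal Q_K$ be the set of all explicit problems that can occur as their disguises. We measure error by

$$\mathcal R_K(T,Q)=E\min\{(T-\log r)^2/V,\ 9K^2\}.\tag{4.4}$$

Because the loss is truncated, a lower bound for (4.4) cannot be caused by rare, very large errors. The next lemma is stated for general $f$ and $V$, so that it can be used again in Section 8. Lemmas 3 and 4 are proved in the Appendix.

**Lemma 4.** *Assume (H1) or (H2). Suppose that $V\to0$, $\liminf nV>0$, $\max|f|=O(V)$ and $E_1f-E_2f=V$. Suppose that $\sum_j\mathrm{Var}_{i_j}f\le V$ for every permitted sequence of requests $i_1,i_2,\ldots$. Then every feasible estimator satisfies*

$$\liminf_{\lambda}\ \sup_{Q\in\mathcal Q_K}\mathcal R_K(T,Q)\ \ge\ \frac{K^2}{K^2+\pi^2}.\tag{4.5}$$

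**Theorem 2.** *Assume (H1) or (H2), and let the table and sample sizes satisfy $V\to0$ and $R=O(V)$.*

*(i) Uniformly over $Q\in\mathcal Q_K$, the variance (4.1) computed for $Q$ itself is $\{1+o(1)\}V$.*

*(ii) Every feasible estimator that uses $n_i$ draws from density $i$ satisfies (4.5).*

*(iii) If $m^2R_{\max}\to0$, which is automatic for $m=2$, Geyer's estimator $T_O$ satisfies $\limsup_\lambda\sup_{Q\in\mathcal Q_K}\mathcal R_K(T_O,Q)\le1$.*

The conditions hold for any fixed table with $p_1\ne p_2$ and fixed positive sampling fractions, as $n\to\infty$. They also allow the overlap to tend to zero. The estimator $T_O$ minimizes a convex function and is computable to the required accuracy in polynomial time. Letting $K\to\infty$, we conclude that it is locally asymptotically minimax among *all feasible estimators*.

**Proof.** (i) By Lemma 3(i), the change of baseline (4.3) multiplies each density by factors in $[e^{-\eta},e^\eta]$, where $\eta=KR/\sqrt V\to0$. Replacing $p_i^\mu(x)$ by $p_i^\mu(x)k(w|x)$ does not change the conductances. Passing from these densities to the $P_i$ changes $1/R$ by at most $n\varepsilon\to0$. So the resistance of $Q$ is $\{1+o(1)\}R$, and its variance is $V+o(R)$.

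(ii) Since $V\ge0$, we have $R\ge4/n$, so $\liminf nV>0$. Lemma 3(i) supplies the other conditions of Lemma 4.

(iii) The estimator uses only the values of $Q_1,\ldots,Q_m$ at the draws. By Theorem 1(i) and $\varepsilon=o(\sqrt V)$, it is enough to bound its error for the table with baseline $\mu_u$. Theorem 13 of Micaletto (2026) states the following, in our notation. Let $0<\delta<1$ and $J=(m-1)\log5+\log(4/\delta)$. If $200R_{\max}J\le1$, then with probability at least $1-\delta/2$ the error of $T_O$ differs from the centred sum of $f$ over the draws by at most $59(RR_{\max})^{1/2}J$. Apply this at $\mu_u$. The sum has mean zero and variance $\{1+o(1)\}V$, and the remainder is $o(\sqrt V)$. The risk is thus at most $1+9K^2\delta+o(1)$, and $\delta$ is arbitrary. ∎

## 5. All or Nothing

Theorem 2 rests on an unproved assumption, and we now show that this cannot be avoided. Consider explicit pairs with $n/2$ draws from each density, $n$ even. Then (1.1) becomes

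$$V(Q)=\frac4n\Big(\frac1D-1\Big),\qquad D=\sum_w\frac{2P_1(w)P_2(w)}{P_1(w)+P_2(w)}.$$

Say that the pair has *moderate overlap* if $1/4\le D\le3/4$.

**Theorem 3.** *The following are equivalent.*

*(a) For some $\eta>0$, a feasible estimator satisfies $E(T-\log r)^2\le(1-\eta)V(Q)$ for all large even $n$ and all explicit pairs with moderate overlap.*

*(b) $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(c) A feasible estimator that requests no draws satisfies $|T-\log r|\le1/n$ for all $n$ and all explicit pairs.*

**Proof.** Suppose that (b) fails, so that (H1) holds. Take $n=2\lambda$ and the table $t_1=(e^2,1)$, $t_2=(1,e^2)$, for which $D=4e^2/(1+e^2)^2\approx0.42$. By Theorem 2(i), the problems in $\mathcal Q_K$ have moderate overlap for large $\lambda$. Choose $K$ with $K^2/(K^2+\pi^2)>1-\eta$. Parts (i) and (ii) of Theorem 2 then contradict (a). So (a) implies (b).

Assume (b). Since $|\log Q_i|$ is bounded by a polynomial in $s$, we can scale and round the $Q_i(w)$ to integers of polynomial length, with relative error at most $1/(10n)$. Their sum is the number of solutions of a polynomial-size circuit. Such a number can be approximated within a factor $1+1/(10n)$, with high probability, in randomized polynomial time with an NP oracle (Stockmeyer (1985)). By (b), the oracle can be replaced by circuits. Taking medians makes the failure probability smaller than the reciprocal of the number of inputs, so one choice of random bits works for all inputs. This gives (c).

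Finally, (c) implies (a) because $V(Q)\ge4/(3n)$ under moderate overlap. ∎

Thus a general-purpose improvement of one percent on (1.1) would make the draws unnecessary for every model of the form (1.2).

## 6. A Theoretical Illustration

Meng and Wong (1996) illustrated their theory with $N(0,1)$ and $N(\Delta,1)$. For $\Delta=5$ and equal sample sizes, their Table 1 gives $V\approx207/n$. An analyst who recognizes two normal densities needs no draws, and even a location shift removes all the error.

Now tabulate the two densities on a fine, wide grid, so that $nV$ is as close as we like to its continuous value, and apply Theorem 2. The resulting Ising models have, up to a vanishing error, the same distribution of the density ratio as the tabulated normals. Bridge sampling therefore behaves as before. But under (H1) or (H2), no feasible method has a smaller limiting local minimax risk, although every coefficient is visible. The gain from the shift came from the form in which the densities were presented.

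When the overlap is too small for the sample size, the reduction gives a stronger conclusion.

**Theorem 4.** *Assume (H1) or (H2). Let $m=2$, let $p_1,p_2$ be the densities of a table at $\mu\equiv1$, and put $\mathcal O=\sum_x\min\{p_1(x),p_2(x)\}$. Suppose that $nA\mathcal O\to0$. There is a second baseline $\mu'$ such that every feasible estimator satisfies*

$$\Pr\{|T-\log r|>\tfrac13\log A\}\ge\tfrac12-o(1)$$

*on some disguise of $\mu$ or of $\mu'$.*

**Proof.** Let $S=\{x:p_1(x)>p_2(x)\}$, and let $\mu'$ equal $A$ on $S$ and 1 elsewhere. Both $p_1(S^c)$ and $p_2(S)$ are at most $\mathcal O$. Passing to $\mu'$ moves $p_1$ by at most $\mathcal O$ and $p_2$ by at most $A\mathcal O$ in total variation. It increases $\log(c_1/c_2)$ by

$$\log\frac{1+(A-1)p_1(S)}{1+(A-1)p_2(S)}=\log A-o(1).$$

Let $\tau$ be the midpoint of the two log ratios. Every baseline-free estimator satisfies $\Pr_\mu(T^*>\tau)+\Pr_{\mu'}(T^*\le\tau)\ge1-nA\mathcal O$. Now apply (2.2) and (2.3). ∎

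With equal sample sizes, $n\mathcal O/4\le1/R\le n\mathcal O/2$. For poorly overlapping densities, Theorems 2 and 4 therefore locate the worst-case threshold at $n\mathcal O$ of order one. If $n\mathcal O\to\infty$, the bridge estimator is consistent and optimal. If $n\mathcal O\to0$, we may let $A\to\infty$ slowly, and no feasible estimator is reliably within a bounded factor of $r$.

## 7. Extensions – When the Draws Outnumber the Dimension

The disguise of Section 3 has more slots than draws, so its dimension exceeds $n$. In practice $n$ is often much larger than $d$. We now give a disguise that withstands any polynomial number of draws.

Assumption (H2), due to Boneh, Boyen and Shacham (2004), is as follows. A randomized algorithm, running in time polynomial in $\lambda$, produces a prime $\ell\ge2^\lambda$, a group $\mathbb G$ of order $\ell$ with generator $g$, and a nondegenerate bilinear map from $\mathbb G\times\mathbb G$ to a second group of order $\ell$. Group elements have unique codes. Recognizing codes, performing group operations and evaluating the map take polynomial time. For a matrix $X$ over the field $\mathbb F_\ell$, write $[X]$ for the array $(g^{X_{jk}})$. Let $U$ have columns $(\alpha_1,0,1)^\top$ and $(0,\alpha_2,1)^\top$, with $\alpha_1,\alpha_2$ independent, uniform and nonzero. The assumption is that polynomial-size circuits, given the groups, $[U]$ and $[z]$, have negligible advantage in distinguishing

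- $z$ uniform on the column space of $U$, from
- $z$ uniform on the rest of $\mathbb F_\ell^3$.

The usual statement has $z$ uniform on $\mathbb F_\ell^3$ in the second case, which differs by $1/\ell$ in total variation.

We use the encoding of Groth, Ostrovsky and Sahai (2012) and Groth and Sahai (2012). It was designed to show that a solution exists without revealing it. We need the further fact that it preserves the number of solutions, up to a common factor.

**Proof of Theorem 1 under (H2).** *The equations.* Take $N=2^\lambda$, and let $\beta$ be the string of binary digits of $\nu(1),\ldots,\nu(L)$. Choose a NAND circuit, depending only on $L$, $A$ and $\lambda$, that reads $\beta$, a label $x$ and a nonnegative binary integer $y$, and outputs 1 exactly when $y<\nu(x)$.

Regard its wires as elements of $\mathbb F_\ell$, and set its output wire to 1. Impose $y_j\,y_j=y_j$ for each digit of $y$, and $a_1a_2=1-a_3$ for each gate. For given $\beta$ and $x$ this system has exactly $\nu(x)$ solutions. Its unknowns are the digits of $y$ and the remaining gate outputs, which we call *free wires*. Let there be $n_w$ free wires and $n_e$ equations. Each equation has the form $aa'=a''$.

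*The disguise.* Draw $U$, and draw $z$ outside its column space. Encode a value $a$ by a vector

$$v=az+U\xi,\qquad\xi\in\mathbb F_\ell^2.$$

Use $\xi=0$ for constants and for the bits of $x$. If $v$ encodes $a$, then $z-v$ encodes $1-a$. Encode each bit of $\beta$ once, with independent uniform $\xi$. The groups, $[U]$, $[z]$ and the arrays $[v]$ for the bits of $\beta$ are the constants of the checking circuit.

A certificate for $x$ consists of an array $[v]$ for each free wire, and two arrays $[\Pi],[\Pi']\in\mathbb G^{3\times2}$ for each equation. If $v,v',v''$ are the vectors attached to the three terms of that equation, we require

$$vv'^\top-v''z^\top=U\Pi^\top+\Pi'U^\top.\tag{7.1}$$

The bilinear map allows (7.1) to be checked from the bracketed arrays in polynomial time.

*Counting.* Use the columns of $U$ and the vector $z$ as a basis. Every $v\in\mathbb F_\ell^3$ encodes exactly one value, namely its third coordinate, and every value has $\ell^2$ encodings. As $(\Pi,\Pi')$ varies, the right side of (7.1) ranges over all matrices with $(3,3)$ entry zero. This is a linear map from 12 dimensions onto 8, and its kernel is

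$$\{(US^\top,-US):S\in\mathbb F_\ell^{2\times2}\}.\tag{7.2}$$

The $(3,3)$ entry of the left side is $aa'-a''$. Hence (7.1) has $\ell^4$ solutions if $aa'=a''$, and none otherwise. The label $x$ therefore has exactly $\ell^{2n_w+4n_e}\nu(x)$ certificates. Lemma 1 gives a disguise that does not depend on $n$. It satisfies (i), since $2/N\le2/(\lambda n^2)$ for large $\lambda$.

*Making draws.* A uniform certificate can be generated as follows. Choose $y$ uniformly below $\nu(x)$, compute the free wires, and encode them with fresh uniform $\xi$'s. For an equation whose terms are encoded with $\xi,\xi',\xi''$, direct expansion shows that

$$\Pi=v'\xi^\top-z\xi''^\top,\qquad\Pi'=az\xi'^\top$$

solves (7.1). Add a uniform element of (7.2). This procedure needs $[U]$, $[z]$, $\beta$ and the $\xi$'s, but not $U$ or $z$ themselves. Whatever $z$ is, it gives a uniform solution of each equation (7.1), because the kernel (7.2) depends only on $U$.

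*The baseline-free estimator.* Suppose that the same procedures are run with $z$ inside the column space of $U$. The vectors for $\beta$ and for all free wires are then independent and uniform on that space, whatever values they encode. Given these vectors and the labels, each pair $(\Pi,\Pi')$ is an independent uniform solution of (7.1). So the law of the constants, and of each new certificate given its label and the past, does not depend on $\mu$.

Let $T^*$ choose $U$ and such a $z$, generate the constants and certificates directly from this law, and run $T$. It can do so because all its vectors lie in the column space of $U$, so that (7.1) is always solvable.

Finally, fix $\mu$ and $\tau$. Given a challenge $([U],[z])$, encode $\beta$, build the explicit problem, and run $T$, answering its requests by the procedure above. Output the indicator of $\{T\le\tau\}$. After conditioning on a list of $n$ pairs $(x,y)$ for each density, this is a polynomial-size circuit. If $z$ is outside the column space, it runs $T$ on a disguise of $\mu$ with ideal draws. If $z$ is inside, it reproduces $T^*$. By (H2) the two probabilities differ negligibly. The bound is uniform, since the worst $\mu$ and $\tau$ may be chosen for each $\lambda$. The cost $2n/N$ of using ideal draws is also negligible. ∎

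Thus, under (H2), the bounds of Sections 4 and 6 hold for all large $\lambda$, even when $n$ is an arbitrarily high power of the dimension.

## 8. Extensions – When the Densities to Be Sampled Can Be Chosen

Meng and Wong (1996, Section 8) proposed using earlier draws to decide which density to sample next. A feasible estimator could also consult the formulas when making that choice. We show that, locally and to first order, neither improves on the best fixed allocation.

Fix a table, not depending on $\lambda$, with $p_1\ne p_2$, and define

$$\Delta_*=\max\{E_1g-E_2g:\ \mathrm{Var}_ig\le1\text{ for }i=1,\ldots,m\}.\tag{8.1}$$

The maximum is attained because the $p_i$ are positive. Let $g_*$ attain it, and use $f=\Delta_*g_*/n$ and $V=\Delta_*^2/n$ in (4.3) and (4.4).

**Theorem 5.** *Assume (H1) or (H2), and let $n\to\infty$. Every feasible estimator that allocates $n$ draws adaptively among the $m$ densities satisfies (4.5). Moreover, $\Delta_*^2$ is the infimum, over fixed positive sampling fractions, of $n$ times the variance (4.1).*

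**Proof.** We have $E_1f-E_2f=V$, $\max|f|=O(V)$ and $\mathrm{Var}_if\le V/n$ for every $i$. Lemma 4 gives the first claim.

For sampling fractions $s_i=n_i/n$, completing the square with (4.2) shows that $n$ times the variance (4.1) equals

$$\max_g\Big\{2(E_1g-E_2g)-\sum_is_i\mathrm{Var}_ig\Big\}.$$

This is continuous on the closed simplex, because each $\mathrm{Var}_i$ is positive definite modulo constants. The expression in braces is concave in $g$ and linear in the fractions. By the minimax theorem, its minimum over the simplex is

$$\max_g\{2(E_1g-E_2g)-\max_i\mathrm{Var}_ig\}=\Delta_*^2.\qquad∎$$

## 9. Epilogue – Related Work and Open Problems

Efficiency in the model with an unknown baseline goes back to Gill, Vardi and Wellner (1988). It was brought to Monte Carlo integration by Kong et al. (2003) and Tan (2004). The closest recent work is Micaletto (2026), which gives finite-sample upper bounds, and a lower bound of matching order for estimators that do not use the baseline. Lemma 3(i) is essentially Lemma 12 of that paper, and its lower bound also perturbs the baseline along $f$. It points out that some restriction on the estimator is unavoidable, since otherwise the target is a known number. Our contribution is to show that polynomial computing cost is a sufficient restriction under (H1), with no loss in the constant, and that (H1) is necessary for this.

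Other lower bounds also limit what the estimator may see. Chatterjee and Diaconis (2018) study the importance sampling estimator. Block and Shetty (2026) allow any estimator that sees draws from one density and the density ratios at those draws. Guo, Liu, Yang, Yin and Zhang (2026) study annealing through a sampling oracle, and Ge, Lee and Lu (2020) allow black-box evaluations. In the other direction, it is classical that Ising partition functions are hard to approximate from their coefficients alone (Jerrum and Sinclair (1993)). That does not determine what can be done once draws are supplied, since draws reveal solutions of the hard constraints. Indeed, in Theorem 3 the draws make the problem easy to any inverse-polynomial accuracy, and the complexity assumption decides only how many are needed.

Several tools are borrowed. Lemma 2 combines the isolation theorem of Valiant and Vazirani (1986) with a minimax argument of the kind used by Lipton and Young (1994) and Impagliazzo (1995). Equation (7.1) and its hiding property come from the papers cited in Section 7. The duality in Section 8 is of the type introduced by Elfving (1952) for optimal design.

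Our results have three limitations. First, they concern the worst case, and the hard models are artificial. Warp transformations (Meng and Schilling (2002)) and control functionals (Oates, Girolami and Chopin (2017)) can give large gains on structured problems. Our theorems say that a guarantee of such gains must assume structure beyond that of (1.2). Second, we have treated only independent draws. Third, we count draws, and the estimator is not given the program that makes them. If it could make further draws cheaply, no bound in terms of $n$ alone could hold. It remains open whether a comparable theorem holds for Bennett's criterion, variance multiplied by computing time, when that program is supplied. We also do not know whether (H1) alone suffices when $n$ is much larger than the size of the problem.

## Appendix

**Proof of Lemma 2.** We use the following form of the theorem of Valiant and Vazirani (1986). If, for all large $\lambda$, polynomial-size circuits accept every formula with exactly one satisfying assignment and reject every unsatisfiable formula, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

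Fix an integer $c\ge1$. Call $\lambda$ *easy* if, for every pair of distributions $F_1,F_0$ on the two kinds of formulas, some circuit $H$ of size at most $\lambda^c$ has $E_{F_1}H-E_{F_0}H>\lambda^{-c}$.

For an easy $\lambda$, consider the finite zero-sum game in which one player chooses $H$ and the other chooses a pair $(\varphi_1,\varphi_0)$ of formulas, one of each kind. The payoff is $H(\varphi_1)-H(\varphi_0)$. By the minimax theorem, there is a random circuit $H$ such that

$$EH(\varphi_1)-EH(\varphi_0)\ge\lambda^{-c}\quad\text{for all pairs }(\varphi_1,\varphi_0).$$

By Hoeffding's inequality and a union bound over the $2^\lambda$ strings, there is a list of $O(\lambda^{2c+1})$ circuits whose average is within $\lambda^{-c}/3$ of $EH(\varphi)$ for every $\varphi$. Comparing this average with a suitable threshold separates the two kinds of formulas, using a circuit of polynomial size.

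Under (H1), therefore, infinitely many $\lambda$ are not easy. Choose $\lambda_1<\lambda_2<\cdots$ with $\lambda_c$ not easy for $c$, and take distributions $F_1,F_0$ that show this. Put $\Lambda=\{\lambda_c\}$. Any polynomial-size family, and its negation, has size at most $\lambda_c^c$ for all large $c$. Its advantage at $\lambda_c$ is then at most $\lambda_c^{-c}$, which is negligible. ∎

**Proof of Lemma 3.** Put $\iota=(1,-1,0,\ldots,0)$. Kirchhoff's equations are $\sum_jW_{ij}(\phi_i-\phi_j)=\iota_i$. By the maximum principle, $0=\phi_2\le\phi_i\le\phi_1=R$, so $0\le f\le R$. Since $\sum_jW_{ij}=n_i$,

$$n_iE_if=\sum_jW_{ij}\phi_j=n_i\phi_i-\iota_i.\tag{A.1}$$

Hence $E_1f-E_2f=R-1/n_1-1/n_2=V$. For any $g$,

$$\sum_in_iE_i(fg)=\sum_x\bar p(x)f(x)g(x)=\sum_in_i\phi_iE_ig.$$

Subtracting $\sum_in_iE_if\,E_ig$ and using (A.1) gives (4.2). Taking $g=f$ completes (i).

For (ii), we have the representation

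$$\frac1R=\min\sum_in_iE_i(g-\theta_i)^2,\tag{A.2}$$

where the minimum is over functions $g$ with values in $[0,1]$ and vectors $\theta\in[0,1]^m$ with $\theta_1=1$, $\theta_2=0$. Indeed, for fixed $\theta$ the best $g$ is $\sum_i\theta_i\gamma_i$. It gives the value $\sum_{i<j}W_{ij}(\theta_i-\theta_j)^2$, and (A.2) is then Dirichlet's principle. The same formula holds for any pair of nodes. Both claims follow because the integrands in (A.2) lie in $[0,1]$. ∎

**Proof of Lemma 4.** Put $b=K/\sqrt V$ and $\eta=2b\max|f|$. Then $\eta\to0$, so $\mu_u\in[1,4]^L$ for large $\lambda$. Let $\psi(u)=\log\{c_1(\mu_u)/c_2(\mu_u)\}$. We have

$$\psi'(0)=E_1f-E_2f=V,\qquad|\psi''(u)|=|\mathrm{Var}_{1,u}f-\mathrm{Var}_{2,u}f|=O(V^2).$$

Thus $\psi'(u)=\{1+o(1)\}V$ uniformly on $[-b,b]$. For large $\lambda$, the values of $\psi$ there fill an interval $\mathcal I$ of length at most $3K\sqrt V$.

Let $T^*$ be given by Theorem 1, and let $\tilde T$ be the point of $\mathcal I$ nearest to $T^*$. Then

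$$\{\tilde T-\psi(u)\}^2\le\min\big[\{T^*-\psi(u)\}^2,\ 9K^2V\big].\tag{A.3}$$

Condition on the internal randomness of $T^*$. The score for $u$ in the observed sequence of labels is $\sum_j\{f(x_j)-E_{i_j,u}f\}$, a sum of martingale differences. Since $p_i^{\mu_u}\le e^\eta p_i$, we have $\mathrm{Var}_{i,u}f\le e^\eta\mathrm{Var}_if$. The Fisher information therefore satisfies

$$I(u)=E_u\sum_j\mathrm{Var}_{i_j,u}f\le e^\eta V.$$

Give $u$ the prior density $b^{-1}\cos^2\{\pi u/(2b)\}$ on $[-b,b]$, whose Fisher information is $\pi^2/b^2$. The van Trees inequality (Gill and Levit (1995)) yields

$$E\{\tilde T-\psi(u)\}^2\ \ge\ \frac{\{E\psi'(u)\}^2}{EI(u)+\pi^2/b^2}\ \ge\ \{1-o(1)\}\,V\frac{K^2}{K^2+\pi^2}.\tag{A.4}$$

The bound is uniform in the internal randomness, so we may average over it. By (A.3), for some $u$ the truncated risk of $T^*$ is at least $K^2/(K^2+\pi^2)-o(1)$.

As a function of the estimate, the truncated loss has total variation $18K^2$. By (2.3), replacing $T^*$ by $T$, run on a random disguise of $\mu_u$, changes the expected loss by at most $18K^2\delta_\lambda$. By (2.2), replacing $\psi(u)$ by the true $\log r$ changes it by at most $6K\varepsilon/\sqrt V=o(1)$. The supremum over $\mathcal Q_K$ is at least this average over disguises, which proves (4.5). ∎
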